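# Non-Lipschitz ghost penalties in subanalytic constrained optimization: Diminishing stepsizes and convergence to local solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the penalty-free SQP method of Facchinei, Kungurtsev, Lampariello and Scutari, with linearized constraints, on smooth subanalytic problems. We assume no constraint qualification, no second-order condition and no feasibility. A non-Lipschitz penalty function, used only in the analysis, shows that every limit point of a bounded run is generalized stationary.

We then add Gaussian noise of fixed variance to the direction and ask that, on every such problem, two properties hold. Bounded, asymptotically feasible runs should almost surely accumulate only at local minimizers, and every strict local minimizer should be the limit with positive probability. Nonincreasing diminishing stepsizes $\gamma^\nu$ achieve this if and only if $\gamma^\nu\log\nu\to0$ and $\limsup\gamma^\nu(\log\nu)^{1+b}=\infty$ for all $b>0$. If a proximal term is added to the constraint relaxation, bounded runs that stay infeasible accumulate at local minimizers of the objective among points of locally least violation. With rescaled noise, the same description of the limit points holds for expectation constraints, using one sample per iteration.

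## 1. Introduction

This paper deals with the nonconvex program

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{s.t.}\quad g(x)\le0, \tag{P}
$$

where $f$ and $g=(g_1,\dots,g_m)$ are subanalytic and have locally Lipschitz gradients. All real analytic data are included. No constraint qualification (CQ) is imposed, so an equality may be entered as two inequalities. We write $v(x)=\max\{0,g_1(x),\dots,g_m(x)\}$ for the constraint violation.

Facchinei, Kungurtsev, Lampariello and Scutari [16] analyze the Diminishing Stepsize Method (DSM) $x^{\nu+1}=x^\nu+\gamma^\nu d^\nu$. Here $d^\nu$ solves a relaxed Sequential Quadratic Programming (SQP) subproblem due to Burke [10], and

$$
\gamma^\nu\in(0,1],\qquad\gamma^\nu\to0,\qquad\sum_\nu\gamma^\nu=\infty. \tag{1}
$$

Their tool is the penalty $f+v/\varepsilon$, called a *ghost* because the algorithm never evaluates it. They prove that a bounded run has at least one generalized stationary limit point. To cover all limit points they need an extended Mangasarian–Fromovitz CQ.

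Two questions remain for degenerate problems. The first is where the other limit points lie. The second is whether the method finds solutions at all. Generalized stationarity can say nothing about $f$: if an equality is written as two inequalities, every feasible point is a Fritz John point.

We address both questions through a different ghost,

$$
W(x)=f(x)+M\,\operatorname{sgn}(v(x)-c)\,|v(x)-c|^\alpha, \tag{2}
$$

where $c$ is the limiting violation and $0<\alpha<1$. This function is not Lipschitz in general and its parameters are unknown, but neither fact matters for a function that appears only in proofs. We allow inexact directions and a perturbation $w^\nu$:

$$
x^{\nu+1}=x^\nu+\gamma^\nu(d^\nu+w^\nu). \tag{3}
$$

Our contributions are the following.

**(a)** For all stepsizes (1) and asymptotically negligible errors, *every* limit point of a bounded run is generalized stationary. Feasible limit points satisfy the approximate KKT condition (Theorem 1).

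**(b)** With Gaussian perturbations that fade at a suitable logarithmic pace, almost surely every limit point of a bounded, asymptotically feasible run is a *local minimizer* of (P). If the relaxation contains a proximal term, an analogous statement holds for bounded runs that stay infeasible (Theorem 2). These conclusions persist when the objective and constraints can only be sampled (Corollary 1).

**(c)** For Gaussian perturbations of fixed variance, we determine *exactly* which nonincreasing stepsizes select local minimizers on all subanalytic problems (Theorem 3). Stepsizes of order $1/(\log\nu\,\log\log\nu)$ do. Those of order $\nu^{-p}$, and even $(\log\nu)^{-1-b}$, fail on a polynomial problem in three variables.

Result (a) is a constrained counterpart, for smooth data, of the theorem of Davis et al. [13] on tame functions. The closest work is that of Choudhary et al. [11]. They study (3) with martingale noise and show that all limit points are KKT points, assuming the extended Mangasarian–Fromovitz CQ and a Sard-type condition. For subanalytic data, Theorem 1 covers their recursion and describes all its limit points without either assumption. The analysis of SQP methods on tame problems in [9] also uses a CQ, and [8] obtains one by perturbing the constraints. A Łojasiewicz inequality is used in [3] to derive sequential optimality conditions for the outer iterates of an augmented Lagrangian method.

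Results (b) and (c) belong to the literature on the avoidance of saddle points. The theorems in [20, 7, 12] require a linearly unstable direction, and [18] treats degenerate points in dimension one. Annealing [17] finds global minimizers, in probability, when the drift is a gradient. Closest in method are [6, 4], which use large deviations to show that constant stepsize schemes concentrate near stable equilibria or minimizing components.

These results do not apply here, because without a CQ the SQP direction is in general neither continuous nor a gradient. We borrow from large deviations theory the idea of steering a process by a change of measure. The main task is to find a steering whose cost is polynomially small.

Unlike [16], we treat only quadratic objective models and linearized constraints, with no additional convex set. Our results are asymptotic and give no efficient complexity bound.

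Section 2 defines the target points and Section 3 studies the subproblem. Sections 4, 5 and 6 prove (a), (b) and (c), respectively. Section 7 shows how to secure boundedness.

## 2. Generalized Stationary Points and Local Solutions

**Assumption A.** *The functions $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ are subanalytic and have locally Lipschitz gradients.*

This assumption is in force throughout. We set $g_0\equiv0$, so that $v=\max_{0\le i\le m}g_i$. The matrix $\nabla g$ has columns $\nabla g_1,\dots,\nabla g_m$, and $B_R$ is the closed Euclidean ball of radius $R$ about the origin. For $\xi\in\mathbb R^m_+$ let

$$
\operatorname{res}(x,\xi)=\|\nabla f(x)+\nabla g(x)\xi\|+\sum_{i=1}^m\xi_i\,(v(x)-g_i(x)).
$$

**Definition 1.** A point $\hat x$ is

- a *KKT point* if $v(\hat x)=0$ and $\operatorname{res}(\hat x,\xi)=0$ for some $\xi\ge0$;
- a *Fritz John (FJ) point* if $v(\hat x)=0$ and $\nabla g(\hat x)\xi=0$ for some nonzero $\xi\ge0$ supported on $\{i:g_i(\hat x)=v(\hat x)\}$;
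- an *External Stationary (ES) point* if $v(\hat x)>0$ and a multiplier as in the previous item exists.

As in [16], these three kinds of points are called *generalized stationary*. We call $\hat x$ *asymptotically stationary* if $\operatorname{res}(x_j,\xi_j)\to0$ for some $x_j\to\hat x$ and $\xi_j\ge0$.

A feasible, asymptotically stationary point satisfies the approximate KKT condition of [1]. It is a KKT point if $\{\xi_j\}$ has a bounded subsequence. Otherwise, normalizing $\xi_j$ shows that it is an FJ point. It is always a KKT point under weak CQs such as constant rank or cone continuity [2].

**Definition 2.** A point $\hat x$ is a *generalized local solution* if every $x$ near $\hat x$ satisfies $v(x)\ge v(\hat x)$, and also $f(x)\ge f(\hat x)$ whenever $v(x)=v(\hat x)$. It is *strict* if the inequality for $f$ is strict for $x\ne\hat x$.

The feasible generalized local solutions are exactly the local minimizers of (P).

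We use *definable* to mean globally subanalytic. The restrictions of $f$, $g$ and their gradients to any ball are definable, and so are rational powers. We need the following facts; see [14, 15] for the first three.

- **(F1)** First-order formulas in definable data give definable sets. Definable subsets of $\mathbb R$ are finite unions of points and intervals. A definable family of nonempty sets has a definable selection.
- **(F2)** A definable function of $s>0$ is, near $0$, zero or a convergent Puiseux series. If it is positive, it lies between $s^N$ and $s^{-N}$ for some integer $N$ and all small $s$. If it tends to zero, its modulus is at most $s^{1/N}$ for some $N$ and all small $s$.
- **(F3)** A compact definable set is definably homeomorphic to a finite simplicial complex. For a definable family of maps $[0,1]\to\mathbb R^n$, removing a uniformly bounded number of points leaves intervals on which all coordinates are continuous and monotone.
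- **(F4)** (Puiseux's theorem with a parameter [19].) Given finitely many bounded definable functions $\phi(s,t)$ on $I\times(0,1)$, where $I$ is an open interval, there are an open subinterval $I'$ and an integer $q\ge1$ such that each $\phi(s,t^q)$ extends analytically to a neighborhood of $I'\times\{0\}$.

## 3. Direction Finding Subproblem

Fix $\lambda\in(0,1)$, $0<\rho<\beta$ and $a\ge0$. Define

$$
\tilde v(d;x)=\max_{0\le i\le m}\{g_i(x)+\nabla g_i(x)^Td\},
$$

$$
\theta(x)=\lambda\Big[v(x)-\min_{\|d\|_\infty\le\rho}\Big\{\tilde v(d;x)+\frac a2\|d\|^2\Big\}\Big],\qquad\kappa(x)=v(x)-\theta(x). \tag{4}
$$

The choice $a=0$ gives the relaxation of [10, 16], and $a>0$ is the proximal variant. The function $\theta$ is locally Lipschitz and $0\le\theta\le\lambda v$. By convexity, $\theta(x)=0$ if and only if $d=0$ minimizes $\tilde v(\cdot;x)$, that is, if and only if $x$ is feasible or ES. We call the values of $v$ at such points *stationary values*.

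The subproblem is

$$
\underset{d}{\text{minimize}}\ \tilde f(d;x)=\nabla f(x)^Td+\tfrac12d^THd\quad\text{s.t.}\quad\tilde v(d;x)\le\kappa(x),\quad\|d\|_\infty\le\beta. \tag{P$_x$}
$$

The symmetric matrix $H$ may change between iterations, but its eigenvalues stay in a fixed interval $[h_-,h_+]\subset(0,\infty)$. Any minimizer in (4) is feasible for (P$_x$), so (P$_x$) has a unique solution $d^*$. We call $d$ an *$\varepsilon$-solution* at $x$ if, for some such $H$,

$$
\|d\|_\infty\le\beta,\qquad\tilde v(d;x)\le\kappa(x)+\varepsilon,\qquad\tilde f(d;x)\le\tilde f(d^*;x)+\varepsilon.
$$

Fix now a radius $R$ and a level $c\ge0$, and put $u(x)=|v(x)-c|$. The letter $C$ denotes constants that may change from line to line. They never depend on the point, the iteration index, or the small parameters $\varepsilon$ and $s$. Lipschitz constants are taken on the ball of radius $R+2+\beta\sqrt n$.

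### 3.1. Short steps

The following lemma takes the place of a CQ.

**Lemma 1.** *For each $\mu\in(0,1)$ there are $\alpha_0\in(0,\frac12]$ and $\bar u\in(0,1]$ such that every $x\in B_R$ with $u(x)\le\bar u$ admits a vector $p$ with*

$$
\|p\|\le u(x)^{\alpha_0},\qquad\tilde v(p;x)\le v(x)-\mu\,u(x).
$$

*Consequently, $v$ has finitely many stationary values on $B_R$.*

*Proof.* Let $\Delta(x)$ be the least norm of a vector satisfying the second inequality, truncated at $1$; it equals $1$ if there is no such vector. Note that $\Delta(x)=0$ when $u(x)=0$. By (F2), it suffices to show that $\Delta(x)\to0$ uniformly on $B_R$ as $u(x)\to0$.

Suppose not. By (F1) there are a sign $\varsigma=\pm1$ and a definable curve $x(t)\in B_R$, defined for small $t>0$, along which $v(x(t))=c+\varsigma t$ and $\Delta$ stays away from zero. Put $p(t)=-\varsigma\,t\,x'(t)$. The curve is bounded, so $p(t)\to0$ by (F2).

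For $0\le i\le m$ let $\psi_i(t)=v(x(t))-g_i(x(t))\ge0$. The chain rule gives

$$
g_i(x(t))+\nabla g_i(x(t))^Tp(t)=v(x(t))-t-\big(\psi_i(t)-\varsigma t\psi_i'(t)\big).
$$

Either $\psi_i$ vanishes near $0$, or it has a leading term $At^k$ with $A>0$ and rational $k\ge0$. In the latter case the last bracket equals $(1-\varsigma k+o(1))At^k$. This is positive if $k<1$ or $\varsigma=-1$, and it is $o(t)$ otherwise. Hence $\tilde v(p(t);x(t))\le v(x(t))-t+o(t)$. It follows that $\Delta(x(t))\to0$, a contradiction.

In particular, $\theta(x)>0$ when $0<u(x)\le\bar u$. Since $c$ was arbitrary, the stationary values on $B_R$ form a bounded set with no accumulation point. ∎

Call the level $c$ *admissible* if $c=0$ or $a>0$. We write $S=\{x\in B_R:u(x)\le\bar u\}$.

**Lemma 2.** *Let $c$ be admissible. There are $\bar u,\alpha_0,\mu_0>0$ such that, for every $\alpha\in(0,\alpha_0]$ and $x\in S$, some $p$ with $\|p\|_\infty\le\rho$ satisfies*

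$$
\tilde v(p;x)\le\kappa(x)-\mu_0\theta(x),\qquad\|p\|\le C\pi(x),\qquad\text{where }\pi=\theta\,(u+\theta)^{\alpha-1}. \tag{5}
$$

*Here $\pi=0$ if $\theta=0$. Moreover, $u\le C\theta^{1/2}$, $\theta\le C\pi$ and $\pi\le\theta^\alpha$ on $S$.*

*Proof.* Since $u+\theta$ is bounded, the last two inequalities are immediate, and it suffices to treat $\alpha=\alpha_0$. Apply Lemma 1 with $\mu=(1+\lambda)/2$, and shrink $\bar u$ so that $\bar u^{\alpha}\le\rho$. Call $p_0$ the vector it provides, and set $\mu_0=\mu/\lambda-1$.

Suppose $a=c=0$. Then $u=v$ and $\lambda\mu v\le\theta\le\lambda v$. Hence $\tilde v(p_0;x)\le v-\mu\theta/\lambda=\kappa-\mu_0\theta$ and $\|p_0\|\le v^\alpha\le C\pi$. The bound on $u$ also follows.

Suppose $a>0$, and let $p$ be the minimizer in (4). Then $\tilde v(p;x)\le v-\theta/\lambda\le\kappa-\mu_0\theta$, and strong convexity gives $\|p\|^2\le2\theta/(a\lambda)$. Test (4) with $tp_0$, where $t=u^{1-2\alpha}/(2a+1)\le1$. By convexity,

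$$
\theta/\lambda\ge\tfrac12tu-\tfrac a2t^2u^{2\alpha}\ge\tfrac14tu=\frac{u^{2-2\alpha}}{4(2a+1)}.
$$

Thus $u\le C\theta^{1/2}$ and $(u+\theta)^{1-\alpha}\le C\theta^{1/2}$. Therefore $\|p\|\le C\theta^{1/2}\le C\pi$. ∎

From now on $\alpha\in(0,\alpha_0]$ is rational.

### 3.2. Main properties of the direction

Define the criticality measure

$$
E(x)=u(x)+\theta(x)+\inf_{\xi\ge0}\operatorname{res}(x,\xi).
$$

Let $Z$ be the set of limits of sequences in $B_R$ along which $E\to0$. This set is compact, definable and independent of $\alpha$. Its points are asymptotically stationary and have violation $c$.

**Proposition 1.** *Let $c$ be admissible, $x\in S$ and $\varepsilon\in[0,1]$. Every $\varepsilon$-solution $d$ at $x$ satisfies*

$$
\nabla f(x)^Td\le-\tfrac12h_-\|d\|^2+C(\pi(x)+\varepsilon), \tag{6}
$$

$$
E(x)^4\le C(\|d\|^2+\pi(x)+\varepsilon), \tag{7}
$$

$$
\|d\|^2\le C\big(\operatorname{res}(x,\xi)+\theta(x)^\alpha+\varepsilon(1+\|\xi\|)\big)\quad\text{for all }\xi\ge0. \tag{8}
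$$

*Proof.* The vector $p$ in (5) is feasible for (P$_x$). Hence $\tilde f(d;x)\le\tilde f(p;x)+\varepsilon\le C\pi+\varepsilon$, which gives (6).

Next, $\nabla g_i^Td\le v-g_i+\varepsilon$ for all $i$. So for every $\xi\ge0$,

$$
-\nabla f^Td\le\|\nabla f+\nabla g\,\xi\|\,\|d\|+\sum_i\xi_i(v-g_i+\varepsilon).
$$

Together with (6), this proves (8).

For (7) we first show that

$$
\inf_{\xi\ge0}\operatorname{res}(x,\xi)\le C(\|d^*\|+\|p\|). \tag{9}
$$

If $\|d^*\|_\infty=\beta$, take $\xi=0$. Otherwise, since the constraints of (P$_x$) are affine, there is $\xi\ge0$ with $\nabla f+Hd^*+\nabla g\,\xi=0$, and $g_i+\nabla g_i^Td^*=\kappa$ whenever $\xi_i>0$. In particular $\|\nabla g\,\xi\|\le C$. Using (5),

$$
\sum_i\xi_i(\kappa-g_i)=(\nabla g\,\xi)^Td^*,\qquad\mu_0\theta\sum_i\xi_i\le(\nabla g\,\xi)^T(d^*-p).
$$

As $v=\kappa+\theta$, (9) follows.

Strong convexity now gives

$$
\tfrac12h_-\|p-d^*\|^2\le\tilde f(p;x)-\tilde f(d^*;x)\le\tilde f(p;x)-\tilde f(d;x)+\varepsilon\le C(\pi+\|d\|+\varepsilon).
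$$

Combining this with (9) and Lemma 2 yields $E\le C(\|d\|+\pi+\varepsilon)^{1/2}$, which implies (7). ∎

The objective may take a continuum of values on the FJ points. This cannot happen on $Z$. The proof adapts a classical argument for Thom's $a_f$ condition.

**Proposition 2.** *The set $f(Z)$ is finite.*

*Proof.* Otherwise $f(Z)$ contains an open interval $I$. Select definably $z(s)\in Z$ with $f(z(s))=s$, and $x(s,t)\in B_R$ with $\|x(s,t)-z(s)\|\le t$ and $E(x(s,t))\le t$.

Apply (F4) and rename $t^q$ as the second argument. We may then assume that $x$, $f\circ x$, $v\circ x-c$ and $\psi_i=(v-g_i)\circ x$ are analytic near $I\times\{0\}$. For a suitable $s_0\in I$, each of $v\circ x-c,\psi_1,\dots,\psi_m$ is either identically zero near $(s_0,0)$ or of the form $t^kA(s,t)$ with $A(s_0,0)\ne0$.

If $v\circ x\equiv c$, let $Y=\partial_s$. Otherwise $v\circ x-c=t^kA$ with $k\ge1$, and we let

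$$
Y=\partial_s-\frac{\partial_sA}{kA+t\,\partial_tA}\;t\,\partial_t.
$$

In both cases $Y(v\circ x)=0$. For $s=s_0$ and $t\downarrow0$ we have $Y(f\circ x)\to1$, $\|Yx\|\le C$ and $|Y\psi_i|\le C\psi_i$. But for every $\xi\ge0$,

$$
Y(f\circ x)=(\nabla f+\nabla g\,\xi)^TYx+\sum_i\xi_iY\psi_i\le C\operatorname{res}(x,\xi).
$$

Hence $Y(f\circ x)\le CE(x)\to0$, a contradiction. ∎

## 4. Convergence of DSMs

The method is the following.

> **Algorithm 1.** *Data:* $x^0$ and stepsizes satisfying (1). For $\nu=0,1,\dots$
>
> (S.1) compute an approximate solution $d^\nu$ of (P$_{x^\nu}$) with $\|d^\nu\|_\infty\le\beta$;
>
> (S.2) set $x^{\nu+1}=x^\nu+\gamma^\nu(d^\nu+w^\nu)$.

Let $t_\nu=\sum_{j<\nu}\gamma^j$. The *duration* of an index interval $[k,l]$ is $t_l-t_k$.

**Assumption B.** *For large $\nu$, $d^\nu$ is an $\varepsilon^\nu$-solution at $x^\nu$, with $\varepsilon^\nu\to0$. Moreover,*

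$$
\max\Big\{\Big\|\sum_{j=k}^{l-1}\gamma^jw^j\Big\|:\ l>k,\ t_l-t_k\le2\Big\}\to0\quad\text{as }k\to\infty. \tag{10}
$$

This covers the deterministic method of [16] with the subproblem (P$_x$). It also holds almost surely in the setting of [11], where $\sum\gamma^\nu w^\nu$ converges.

**Theorem 1.** *Under Assumptions A and B, either $\{x^\nu\}$ is unbounded or the following hold.*

1. *$v(x^\nu)$ converges to a stationary value $c$, and every limit point is generalized stationary.*
2. *If $c=0$ or $a>0$, then $f(x^\nu)$ converges and every limit point is asymptotically stationary. More precisely, if $B_R$ contains the iterates, all limit points lie in one connected component of $Z$.*

The proof uses two lemmas. The first removes the accumulated noise before taking the maximum over the constraints, as is done in [11]. The second is a standard crossing argument; see [5, 11].

For $\varepsilon\in(0,1]$, call $[k,l]$ *$\varepsilon$-regular* if two conditions hold:

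- for $k\le j<l$, we have $x^j\in B_R$, $\gamma^j\le\varepsilon$, and $d^j$ is an $\varepsilon$-solution;
- the sum of the $\gamma^jw^j$ over any subinterval of duration at most $2$ has norm at most $\varepsilon$.

**Lemma 3.** *If $[k,l]$ is $\varepsilon$-regular, then*

$$
v(x^l)\le v(x^k)-\sum_{j=k}^{l-1}\gamma^j\theta(x^j)+C\varepsilon(1+t_l-t_k). \tag{11}
$$

*If $c$ is admissible, there are constants $M,c_1>0$ such that, whenever in addition $x^j\in S$ for $k\le j<l$, the function (2) satisfies*

$$
W(x^l)\le W(x^k)-c_1\sum_{j=k}^{l-1}\gamma^jE(x^j)^4+C\varepsilon^\alpha(1+t_l-t_k). \tag{12}
$$

*Proof.* The interval splits into at most $1+t_l-t_k$ pieces of duration at most $2$, so we may assume $t_l-t_k\le2$. Put $y^j=x^j-\sum_{i=k}^{j-1}\gamma^iw^i$. Then $y^{j+1}=y^j+\gamma^jd^j$ and $\|y^j-x^j\|\le\varepsilon$. For $0\le i\le m$, the descent lemma gives

$$
g_i(y^{j+1})\le(1-\gamma^j)g_i(y^j)+\gamma^j\big(\kappa(x^j)+C\varepsilon\big).
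$$

Taking the maximum over $i$,

$$
v(y^{j+1})\le v(y^j)-\gamma^j\theta(x^j)+C\gamma^j\varepsilon. \tag{13}
$$

Summation proves (11).

For (12), let $\varphi(t)=\operatorname{sgn}(t)\big((|t|+\varepsilon)^\alpha-\varepsilon^\alpha\big)$. This increasing $C^1$ function has derivative $\alpha(|t|+\varepsilon)^{\alpha-1}\le\varepsilon^{\alpha-1}$. It differs from $\operatorname{sgn}(t)|t|^\alpha$ by at most $\varepsilon^\alpha$.

Apply $\varphi(\cdot-c)$ to (13) and use the mean value theorem. The intermediate point has modulus at most $u(x^j)+C\varepsilon$. So, for a constant $c_0>0$,

$$
\varphi(v(y^{j+1})-c)-\varphi(v(y^j)-c)\le\gamma^j\big[-c_0\,\theta(x^j)(u(x^j)+\varepsilon)^{\alpha-1}+C\varepsilon^\alpha\big].
$$

We have $\theta(u+\varepsilon)^{\alpha-1}\ge\pi-\varepsilon^\alpha$. Indeed, the left side is at least $\pi$ if $\theta\ge\varepsilon$, and otherwise $\pi\le\theta^\alpha\le\varepsilon^\alpha$. Also, by (6),

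$$
f(y^{j+1})-f(y^j)\le\gamma^j\big[-\tfrac12h_-\|d^j\|^2+C_1\pi(x^j)+C\varepsilon\big].
$$

Take $M=(C_1+1)/c_0$. By (7), the function $f+M\varphi(v-c)$ changes from $y^j$ to $y^{j+1}$ by at most $\gamma^j[-c_1E(x^j)^4+C\varepsilon^\alpha]$. Summing, and using the $\alpha$-Hölder continuity of $W$, we get (12). ∎

**Lemma 4.** *Let $e>0$, and let real numbers $\Phi_j,\Psi_j$ satisfy*

$$
\Phi_{j'}\le\Phi_j-\sum_{i=j}^{j'-1}\gamma^i\Psi_i+e(1+t_{j'}-t_j)\qquad(k\le j<j'\le l).
$$

*Let $b'>b+4e$. Suppose that, for $k\le j<l$, we have $\gamma^j\Psi_j\ge-e$, and $\Psi_j\ge e$ whenever $b<\Phi_j<b'$. If $\Phi_k\le b$, then $\Phi_l<b'$.*

*Proof.* Otherwise let $j'$ be the first index with $\Phi_{j'}\ge b'$, and $j-1$ the last earlier index with $\Phi_{j-1}\le b$. Then $\Phi_j\le b+3e$, so $j<j'$. Since $\Psi_i\ge e$ for $j\le i<j'$, we get $\Phi_{j'}\le b+4e$, a contradiction. ∎

*Proof of Theorem 1.* Let $B_R$ contain the iterates. We use one argument twice. The first time, $(\Phi,\Psi)=(v,\theta)$ on $B_R$. The second time, when $c=\lim v(x^\nu)$ is admissible, $(\Phi,\Psi)=(W,c_1E^4)$ on $S$.

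Let $Z_\Psi$ be the set of limits of sequences along which $\Psi\to0$. The set $\Phi(Z_\Psi)$ is finite, by Lemma 1 in the first case and by Proposition 2 in the second. By Lemma 3, for every $e>0$ the inequality of Lemma 4 holds along all sufficiently late iterates.

If $\Phi(x^\nu)$ did not converge, it would cross some interval $[b,b']$ disjoint from $\Phi(Z_\Psi)$ upward infinitely often. By compactness, $\Psi$ is bounded away from zero where $\Phi\in[b,b']$. This contradicts Lemma 4, so $\Phi(x^\nu)$ converges.

Suppose a limit point $\hat x$ lies outside $Z_\Psi$. Then $\Psi\ge\psi>0$ near $\hat x$. By (10) and the boundedness of $d^\nu$, there is $T\in(0,1)$ such that a late iterate close to $\hat x$ is followed by an interval of duration between $T$ and $2$ spent in that neighborhood. Each such interval lowers $\Phi$ by at least $\psi T-o(1)$, which contradicts convergence.

Thus all limit points have $\theta=0$, and they are ES points if $c>0$. If $c$ is admissible they lie in $Z$, and $f(x^\nu)$ has the same limit as $W(x^\nu)$. For $c=0$ they are KKT or FJ points, as noted after Definition 1. Finally, the limit set is connected because $x^{\nu+1}-x^\nu\to0$. ∎

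## 5. Convergence to Local Solutions

**Assumption C.** *The vectors $x^\nu,d^\nu$ are adapted to a filtration $\{\mathcal F_\nu\}$. We have $w^\nu=\sigma^\nu\omega^\nu$, where $\omega^\nu$ is standard Gaussian, $\mathcal F_{\nu+1}$-measurable and independent of $\mathcal F_\nu$. The numbers $\gamma^\nu$ and $\sigma^\nu\ge\sigma>0$ are deterministic, and $\tau^\nu=\gamma^\nu(\sigma^\nu)^2$ is nonincreasing. Moreover:*

- *C1) $\tau^\nu\log t_\nu\to0$;*
- *C2) $\limsup_\nu\tau^\nu(\log t_\nu)^{1+b}=\infty$ for every $b>0$;*
- *C3) for some $\delta>0$, almost surely on the event that the run is bounded, $d^\nu$ is a $(\tau^\nu)^\delta$-solution for all large $\nu$.*

Conditions C1 and C2 hold, for example, when

$$
\tau^\nu=\frac1{\log(t_\nu+3)\,\log\log(t_\nu+3)}. \tag{14}
$$

Any stepsizes with $\gamma^\nu=O(\tau^\nu)$ can be combined with (14) by choosing $\sigma^\nu$ accordingly. No problem constant is needed.

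**Theorem 2.** *Under Assumptions A and C, the following holds almost surely. Either $\{x^\nu\}$ is unbounded, or the conclusions of Theorem 1 hold and:*

1. *if $c=0$, every limit point is a local minimizer of (P);*
2. *if $a>0$, every limit point is a generalized local solution, whatever the value of $c$.*

The main step is an escape estimate.

**Proposition 3.** *Let Assumptions A and C hold and let $c$ be admissible. Let $Z_0$ be a connected component of $Z$ containing a point $\bar z$ that is not a generalized local solution. There are a neighborhood $\mathcal V$ of $Z_0$ in $B_R$ and an integer $K$ with the following property. Let $G_{k,l}$ be the event that, for all $k\le j\le l$,*

$$
x^j\in\mathcal V\quad\text{and}\quad d^j\text{ is a }(\tau^j)^\delta\text{-solution}. \tag{15}
$$

*For all small $s>0$, if $\tau^k\le s^K$ and $t_l-t_k\ge s^{-K}$, then*

$$
\mathbb P(G_{k,l}\mid\mathcal F_k)\le1-\tfrac14\exp(-Cs/\tau^l). \tag{16}
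$$

The small factor $s$ in the exponent is essential, since escaping from a true solution has a cost of order one. The difficulty is that $\bar z$ may be far from the iterate, while the direction need not be small near $Z_0$. We therefore travel through a nearby set on which the direction is small, and cross its gaps quickly.

*Proof.* By Proposition 2, $f$ and $W$ have a constant value $f^*$ on $Z_0$. Throughout, $s$ is sufficiently small.

*Step 1: an exit.* By (F1) there is a definable curve $z(s)$ with $\|z(s)-\bar z\|=s$ along which one of two cases holds: either $v<c$, or $v=c$ and $f<f^*$.

In the first case $c-v(z(s))\ge s^{N_0}$ for some $N_0$, and we choose $\alpha<1/N_0$. This is allowed because $Z$ does not depend on $\alpha$. Then $W(z(s))-f^*\le Cs-Ms^{\alpha N_0}<0$. In both cases, (F2) gives an integer $N$ with

$$
W(z(s))\le f^*-s^N. \tag{17}
$$

*Step 2: a set where the direction is small.* Each point of $Z$ is at distance less than $s$ from some $x\in B_R$ with $\theta(x)^\alpha+\operatorname{res}(x,\xi)\le s^2$ for some $\xi\ge0$. By compactness, finitely many pairs $(x,\xi)$ serve all of $Z$. The infimum of the bounds on $\|\xi\|$ that suffice is therefore a finite, definable function of $s$.

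By (F2), after enlarging $N$, every point of $Z$ is within $s$ of the compact set

$$
U_s=\{x\in B_R:\ \theta(x)^\alpha+\operatorname{res}(x,\xi)\le s^2\text{ for some }\xi\ge0\text{ with }\|\xi\|\le s^{-N}\}.
$$

If $\varepsilon^\alpha\le s^{N+2}$, then (8) and Lipschitz continuity give

$$
\|d\|^2\le Cs^2\quad\text{for every $\varepsilon$-solution $d$ at a point of $S$ within $\varepsilon$ of }U_s. \tag{18}
$$

The set $Z$ has finitely many components. Choose a neighborhood $\mathcal V\subset S$ of $Z_0$ on which $\operatorname{dist}(\cdot,Z)=\operatorname{dist}(\cdot,Z_0)$. The definable function $t\mapsto\sup\{\operatorname{dist}(x,Z):x\in B_R,\ E(x)\le t\}$ tends to zero with $t$, and $W$ is Hölder continuous. So there is $N'\ge N$ such that

$$
x\in\mathcal V,\ E(x)\le s^{N'}\quad\Longrightarrow\quad\operatorname{dist}(x,Z_0)\le s,\quad|W(x)-f^*|\le s^{N+1}. \tag{19}
$$

*Step 3: a cheap path.* By triangulation, there is a definable family of continuous paths in $Z_0$ joining each $z\in Z_0$ to $\bar z$. Compose these paths with a selection $Z\to U_s$ that moves points by at most $s$ and is definable jointly in $s$ and the point.

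By (F3), each composite consists of a bounded number of arcs in $U_s$ with monotone coordinates. Each arc has length at most $2nR$, and the gaps between consecutive arcs are at most $2s$. These bounds are uniform in $s$ and $z$.

Now let $x$ be within $s$ of $Z_0$. Pick $z$ within $2s$ of $x$ from a fixed finite $s$-net of $Z_0$; this makes the construction measurable in $x$. Use straight segments to join $x$ to the first arc, to fill the gaps, and to join the last arc to $z(s)$. Traverse the arcs at speed $s$ and the segments at speed $1$.

We obtain a path $\Gamma$ from $x$ to $z(s)$ of duration $T_x\le C/s$, which we keep constant afterwards. It satisfies

$$
\int\|\Gamma'\|^2\le Cs. \tag{20}
$$

Before time $T_x$ it lies in $U_s$, except on a bounded number of time intervals of total length at most $Cs$.

*Step 4: steering.* Put $T=s^{-5N'}$ and define $\varepsilon$ by $\varepsilon^\alpha=s^{5N'+N+2}$. Choose $K$ so large that $s^{-K}\ge4T$ and that $\tau^k\le s^K$ implies

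$$
\gamma^j\le\varepsilon,\quad(\tau^j)^\delta\le\varepsilon\quad(j\ge k),\qquad32\,nT\tau^k\le\varepsilon^2.
$$

We use three indices:

- $l'\le l$ is the first index with $t_{l'}-t_k\ge3T$;
- $k_1\ge k$ is the first index with $x^{k_1}\in\mathcal V$ and $E(x^{k_1})\le s^{N'}$;
- $k_2\ge k_1$ is the first index with $t_{k_2}-t_{k_1}\ge T_{x^{k_1}}$.

Let $\Gamma$ be the path starting at $x^{k_1}$. For $k_1\le j<\min\{k_2,l'\}$, as long as (15) has held at all indices from $k$ to $j$, define

$$
\zeta^j=\frac{\Gamma(t_{j+1}-t_{k_1})-\Gamma(t_j-t_{k_1})}{\gamma^j}-d^j.
$$

Set $\zeta^j=0$ in all other cases. This control is bounded and $\mathcal F_j$-measurable. Let $\mathbb Q$ be the probability measure with density

$$
D=\exp\sum_{j=k}^{l'-1}\Big(\frac{(\zeta^j)^T\omega^j}{\sigma^j}-\frac{\|\zeta^j\|^2}{2(\sigma^j)^2}\Big).
$$

Under $\mathbb Q$, the vector $\tilde\omega^j=\omega^j-\zeta^j/\sigma^j$ is standard Gaussian conditionally on $\mathcal F_j$. The iteration reads $x^{j+1}=x^j+\gamma^j(d^j+\zeta^j+\sigma^j\tilde\omega^j)$. Consider the event

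$$
A=\Big\{\max_{k<j\le l'}\Big\|\sum_{i=k}^{j-1}\gamma^i\sigma^i\tilde\omega^i\Big\|\le\varepsilon/2\Big\}.
$$

The full sum has second moment at most $4nT\tau^k$. Kolmogorov's inequality therefore gives $\mathbb Q(A\mid\mathcal F_k)\ge\frac12$.

On $A$, the iterate $x^j$ stays within $\varepsilon$ of $\Gamma(t_j-t_{k_1})$ while the control is on. By (18), the indices at which $\Gamma$ is in $U_s$ contribute at most $Cs^2\cdot C/s$ to $\sum\gamma^j\|d^j\|^2$. The remaining controlled indices have total stepsize at most $C(s+\varepsilon)$. With (20), we obtain

$$
\sum_j\frac{\|\zeta^j\|^2}{(\sigma^j)^2}=\sum_j\frac{\gamma^j\|\zeta^j\|^2}{\tau^j}\le\frac{Cs}{\tau^l}\quad\text{on }A. \tag{21}
$$

*Step 5: $A$ and $G_{k,l}$ are disjoint.* Suppose both occur. Every uncontrolled subinterval of $[k,l']$ is then $\varepsilon$-regular. We cannot have $E>s^{N'}$ throughout such a subinterval of duration between $T$ and $T+1$. Indeed, (12) would make the bounded function $W$ drop by at least $c_1s^{-N'}-C$.

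Hence $t_{k_1}-t_k<T$. Next, $t_{k_2}-t_{k_1}\le C/s+1\le T-1$ and $\|x^{k_2}-z(s)\|\le\varepsilon$. The same argument gives $k_3\ge k_2$ with $t_{k_3}-t_{k_2}<T$ and $E(x^{k_3})\le s^{N'}$. By (12) and (17),

$$
W(x^{k_3})\le f^*-s^N+C\varepsilon^\alpha(2+T)\le f^*-s^N+Cs^{N+2}.
$$

This contradicts (19).

*Step 6: return to $\mathbb P$.* The variable $D^2$ is the density associated with the control $2\zeta$, multiplied by the exponential of the sum in (21). By the Cauchy–Schwarz inequality,

$$
\tfrac14\le\mathbb E[1_AD\mid\mathcal F_k]^2\le\mathbb P(A\mid\mathcal F_k)\,\mathbb E[1_AD^2\mid\mathcal F_k]\le\mathbb P(A\mid\mathcal F_k)\,e^{Cs/\tau^l}.
$$

Together with Step 5, this proves (16). ∎

*Proof of Theorem 2.* Let $k_i$ be the first index with $t_{k_i}\ge i$. The Gaussian maximal inequality bounds by $2n\exp(-\varepsilon^2/(6n\tau^{k_i}))$ the probability that a noise sum starting at $k_i$, of duration at most $3$, has norm greater than $\varepsilon$. By C1 these bounds are summable for each $\varepsilon>0$. So (10) holds almost surely, and Theorem 1 applies to almost every bounded run.

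There are countably many triples consisting of an integer $R$, an admissible stationary value $c$ on $B_R$, and a component $Z_0$. Fix one to which Proposition 3 applies. It suffices to show that, with probability one, (15) fails infinitely often.

By C2 there are arbitrarily large $\nu$ with $\tau^\nu\ge L^{-1-1/(2K)}$, where $L=\log t_\nu$. Set $s=L^{-1/K}$. By C1, for large $\nu$ we have $\tau^k\le1/L=s^K$ whenever $t_k\ge t_\nu/2$.

The time interval $[t_\nu/2,t_\nu]$ contains at least $e^L/(4L)$ consecutive index intervals of duration between $L$ and $L+1$. For each of them, the exponent in (16) satisfies

$$
Cs/\tau^l\le CL^{1-1/(2K)}=o(L).
$$

By successive conditioning, the probability that (15) holds on all these intervals is at most $\exp(-e^{L-o(L)})$. This tends to zero, which completes the proof. ∎

Conversely, no strict solution is excluded, even one that has no multipliers.

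**Proposition 4.** *Let Assumptions A and C hold, with exact directions. If $\bar x$ is a strict generalized local solution and $c=v(\bar x)$ is admissible, then $\mathbb P(x^\nu\to\bar x)>0$.*

*Proof.* Take $R>\|\bar x\|$ and a closed ball $V\subset S$ about $\bar x$ on which Definition 2 holds. The definable function

$$
t\mapsto\max\{f(\bar x)-f(x):x\in V,\ v(x)\le c+t\}
$$

tends to zero, so it is at most $t^{1/N}$ for some $N$ and small $t$. Choose $\alpha<1/N$. After shrinking $V$, we have $W>W(\bar x)$ on $V\setminus\{\bar x\}$. This is the classical exactness of fractional penalties [21]. By Proposition 2 we may also assume $V\cap Z\subset\{\bar x\}$.

Let $V'$ be the concentric ball of half the radius. Choose $W(\bar x)<b<b'<\inf_{V\setminus V'}W$. Then $E$ is bounded away from zero on $V\cap\{b\le W\le b'\}$.

Fix a small $\varepsilon$ and a large $\nu_0$. With positive probability, $x^{\nu_0}\in V'$ and $W(x^{\nu_0})<b$. Independently, with positive probability, all later noise sums in (10) are at most $\varepsilon$. On both events, a first iterate outside $V'$ would lie in $V$ and have $W>b'$. This contradicts Lemmas 3 and 4. Theorem 1 now gives $x^\nu\to\bar x$. ∎

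### 5.1. Expectation constraints

Suppose that $J=(\nabla f,g,\nabla g)$ can only be sampled. At iteration $\nu$, before $\omega^\nu$ is drawn, we receive one conditionally unbiased sample of $J(x^\nu)$. Its conditional variance is bounded on bounded sets.

Fix $\frac12<q<p<1$, take $\gamma^\nu=(\nu+1)^{-p}$, and choose $\sigma^\nu$ according to (14). Build the subproblem, including $\kappa$, from the average of the last $\lceil(\nu+1)^q\rceil$ samples. Add $\tau^\nu$ to the computed $\kappa$, and let $d^\nu$ be the solution.

**Corollary 1.** *Under Assumption A, the conclusions of Theorem 2 hold for this method.*

*Proof.* Only C3 needs checking. Work on the event that all iterates lie in $B_R$.

The sampling errors, set to zero when $x^j\notin B_R$, are martingale differences of bounded variance. By martingale convergence and Kronecker's lemma, their partial sums are almost surely $O(\nu^{q'})$ for any $q'\in(\frac12,q)$. Their average over the window is thus $O(\nu^{q'-q})$.

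The window has duration $O(\nu^{q-p})$. By Gaussian tail bounds and the Borel–Cantelli lemma, the iterates move by $O(\nu^{(q-p)/2}\sqrt{\log\nu})$ within it. Hence the averaged data differ from $J(x^\nu)$ by $o(\tau^\nu)$.

The computed $\tilde f$, $\tilde v$ and $\kappa$ then have errors $o(\tau^\nu)$, uniformly on the box. For large $\nu$, the computed feasible set contains that of (P$_{x^\nu}$) and is contained in $\{\tilde v\le\kappa+2\tau^\nu\}$. So $d^\nu$ is a $2\tau^\nu$-solution, and C3 holds with $\delta=\frac12$. ∎

In contrast with [11], no unbiased estimator of the direction is required.

## 6. Exact Stepsize Conditions

In this section $\sigma^\nu\equiv\sigma>0$, $H=I$, the directions are exact, and the stepsizes are nonincreasing and satisfy (1). We say that the stepsizes *select local minimizers* on a problem if, from every starting point:

- almost surely, if the run is bounded and $v(x^\nu)\to0$, all its limit points are local minimizers of (P);
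- every strict local minimizer of (P) is the limit of the run with positive probability.

**Theorem 3.** *For any fixed $\lambda,\rho,\beta,a,\sigma$, the following are equivalent.*

1. *$\gamma^\nu\log\nu\to0$, and $\limsup_\nu\gamma^\nu(\log\nu)^{1+b}=\infty$ for every $b>0$.*
2. *The stepsizes select local minimizers on every problem satisfying Assumption A.*
3. *The stepsizes select local minimizers on every polynomial problem in three variables.*

*Proof.* Assume statement 1. Since $t_\nu\le\nu$, C1 holds. Along indices with $\gamma^\nu\ge(\log\nu)^{-1-b}$, the bound $t_\nu\ge\nu\gamma^\nu$ gives $\log t_\nu\sim\log\nu$, so C2 holds. Statement 2 follows from Theorem 2 and Proposition 4, and it clearly implies statement 3.

It remains to show that statement 3 fails when statement 1 does. There are two cases.

**(I)** Suppose $\gamma^N\ge a_0/\log N$ for some $a_0>0$ and infinitely many $N$. We show that, almost surely, the run does not converge on any problem.

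Fix $h>0$ and split the late indices into consecutive blocks of duration between $h$ and $2h$. For $N$ as above, the number of blocks inside $[N/2,N]$ is at least a constant times $N/\log N$.

On each of these blocks, the first coordinate of $\sum\gamma^jw^j$ is Gaussian with variance at least $\sigma^2ha_0/\log N$. If $h$ is small enough and $N$ is large, it exceeds $(2\beta+1)h$ with probability at least $N^{-1/2}$. The noise sums of different blocks are independent, so this happens infinitely often. Each time, the first coordinate of the iterate grows by at least $h$.

**(II)** Suppose $\gamma^\nu\le(\log\nu)^{-1-b}$ for some $b>0$ and all large $\nu$. Choose $\vartheta\in(0,\frac13)$ with $(1-3\vartheta)(1+b)>1$, and an even integer $N$ with $\vartheta(N-1)>1$. In the variables $(y,r,z)$, consider

$$
\text{minimize}\quad z^3-r(1+z)\quad\text{s.t.}\quad y\le0,\quad-y\le0,\quad r^N\le0,\quad-1-z\le0.
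$$

The feasible set is $\{y=r=0,\ z\ge-1\}$, so the origin is not a local minimizer. We show that the run converges to the origin with positive probability. The mechanism is that noise in $y$ keeps $\kappa$ positive, this lets the objective push $r$ upward, and a positive $r$ keeps $z$ above zero.

*The direction.* Fix a small $\bar\delta\le\frac16$ and consider the region $\{v\le\bar\delta^{2N},\ 0\le z\le\bar\delta\}$. In it $|r|\le\bar\delta^2$. The subproblem separates by coordinates, and $d_z=r-3z^2$.

Put $\eta_j=(\gamma^j)^{2\vartheta}$ and $\beta_0=\min\{1,\beta\}$, and let $I_j$ be the indicator of $|y^j|<(\gamma^j)^2$. If $j$ is large, $I_j=0$ and $0<r^j\le2\eta_j$, then

$$
(r^j)^N+N\beta(r^j)^{N-1}\le(1-\lambda)|y^j|\le\kappa(x^j).
$$

The linearized constraint on $d_r$ is then redundant. Hence, in the region,

$$
0<r^j\le2\eta_j\quad\Longrightarrow\quad d_r^j\ge\beta_0-2\beta I_j. \tag{22}
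$$

The bound on the Gaussian density also gives $\mathbb P(I_j=1\mid\mathcal F_{j-1})\le\gamma^j/\sigma$.

*A good event.* For given $k$, consider the following inequalities for all $l>k$:

$$
\sum_{j=k}^{l-1}\gamma^j\Big(\frac{\beta_0}2+\sigma\omega_r^j\Big)>-\frac{\eta_k}4,\qquad\sum_{j=k+1}^{l-1}\gamma^j\Big(\frac{\beta_0}2-2\beta I_j\Big)>-\frac{\eta_k}4, \tag{23}
$$

$$
\sum_{j=k}^{l-1}\gamma^j\Big(\frac{\eta_j}8+\sigma\omega_z^j\Big)>-\frac{\sqrt{\eta_k}}{16}. \tag{24}
$$

Let $\Sigma_l$ denote one of the three sums. For large $k$, $\exp(-\chi\Sigma_l)$ is a supermartingale, with

$$
\chi=\frac{\beta_0}{\sigma^2\gamma^k},\qquad\chi=\frac1{2\beta\gamma^k},\qquad\chi=\frac{\eta_k}{4\sigma^2\gamma^k},
$$

respectively. For the first and third sums this follows from the Gaussian moment generating function, since $\gamma^j$ and $\gamma^j/\eta_j$ are nonincreasing. For the second it follows from $\mathbb E[e^{tI_j}\mid\mathcal F_{j-1}]\le e^{2t\gamma^j/\sigma}$, valid for $t\in[0,1]$.

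By the maximal inequality, each of the three bounds fails for some $l$ with probability at most $\exp(-(\gamma^k)^{3\vartheta-1}/C)$. This is summable in $k$, by the choice of $\vartheta$. Also, (10) holds almost surely because C1 does.

Fix a small $\varepsilon$ and then a large $\nu_0$. Conditionally on $\mathcal F_{\nu_0}$, with probability at least $\frac12$, (23) and (24) hold for all $k\ge\nu_0$ and all noise sums in (10) after $\nu_0$ are at most $\varepsilon$. Moreover, with positive probability $x^{\nu_0}$ lies in the nonempty open set

$$
v<\tfrac12\bar\delta^{2N},\qquad r>2\eta_{\nu_0},\qquad\tfrac12\sqrt{\eta_{\nu_0}}<z<\tfrac12\bar\delta.
$$

*Confinement.* On the intersection of these events, we prove by induction on $l\ge\nu_0$ that

$$
v(x^l)\le\bar\delta^{2N},\qquad r^l\ge\eta_l,\qquad0<z^l\le\bar\delta.
$$

The bound on $v$ follows from (11) and Lemma 4, using a subinterval of $(\frac12\bar\delta^{2N},\bar\delta^{2N})$ free of stationary values. The bound $z^l\le\bar\delta$ follows from Lemma 4 with $\Phi_j=z^j$ and $\Psi_j=-d_z^j$, because $d_z\le-\bar\delta^2/3$ when $z\ge2\bar\delta/3$.

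For $r$, let $k\in[\nu_0,l)$ be the last index with $r^k\ge2\eta_k$. By (22) and (23),

$$
r^l>2\eta_k-2\beta\gamma^k-\tfrac12\eta_k\ge\eta_k\ge\eta_l.
$$

For the positivity of $z$, define a barrier by $m_{\nu_0}=\frac12\sqrt{\eta_{\nu_0}}$ and $m_{j+1}=m_j-\gamma^j(4m_j^2-\eta_j)$. The update is increasing on $[0,\frac18]$ and fixes $\frac12\sqrt{\eta_j}$. Hence $m_j\ge\frac12\sqrt{\eta_j}$ and $m_j$ is nonincreasing.

Let $k\in[\nu_0,l)$ be the last index with $z^k\ge m_k$. For $k<j<l$ we have $0<z^j<m_j$ and $r^j\ge\eta_j$. So step $j$ increases $z-m$ by at least $\gamma^j(m_j^2+\sigma\omega_z^j)$. Since $z\mapsto z-3\gamma^kz^2$ is increasing on $[0,\bar\delta]$, we also have $z^{k+1}-m_{k+1}\ge\gamma^k(m_k^2+\sigma\omega_z^k)$.

Finally, $m_k-m_l\le4\sum_{j=k}^{l-1}\gamma^jm_j^2$. Therefore, by (24),

$$
z^l\ge m_l+\sum_{j=k}^{l-1}\gamma^j(m_j^2+\sigma\omega_z^j)\ge\frac{m_k}8+\sum_{j=k}^{l-1}\gamma^j\Big(\frac{m_j^2}2+\sigma\omega_z^j\Big)>0.
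$$

*The limit.* The region contains no ES point, so by Theorem 1 every limit point is feasible and asymptotically stationary. The last constraint is inactive there, so $3z^2-r=0$. Since $y=r=0$, the run converges to the origin. ∎

## 7. Boundedness of Iterates

When a sublevel set of the violation is bounded, restarts remove the unbounded alternative.

**Proposition 5.** *Let Assumptions A and C hold, with exact directions and a fixed matrix $H$. Suppose $\{v\le\bar c\}$ is bounded for some $\bar c>v(x^0)$. Modify Algorithm 1 by replacing any iterate with $v(x^\nu)>\bar c$ by $x^0$. Then, almost surely, there are finitely many restarts, the run is bounded, and the conclusions of Theorem 2 hold. If $x^0$ is feasible and $\bar c$ is small enough, then almost surely every limit point is a local minimizer of (P), for any $a\ge0$.*

*Proof.* Choose $B_R\supset\{v\le\bar c\}$, and an interval $[b,b']\subset(v(x^0),\bar c)$ free of stationary values on $B_R$. Almost surely (10) holds. By (11) and Lemma 4, the violation never reaches $b'$ after a sufficiently late restart. So the restarts are finite in number.

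After the last restart, the run coincides with one of the countably many unmodified runs that start from $x^0$ at some index and use the same noise. Theorem 2 applies to each of these. If $x^0$ is feasible, Lemma 1 lets us take $\bar c$ below every positive stationary value on $B_R$, which forces $c=0$. ∎

For the original relaxation $a=0$, Theorem 1 shows that infeasible limit points are ES points. Whether the Gaussian perturbation also makes them local minimizers of the violation is left open.
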